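\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Arithmetic of Nash equilibria under relative VaR constraints]{The arithmetic of Nash equilibria for logarithmic investors with relative value at risk constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the game of B\"auerle and G\"oll in which $n$ agents with logarithmic utility trade in a complete market, and each has to reach a weighted average of her competitors' wealth with a prescribed probability. Agents who start below their benchmark (laggards) catch up by making digital bets, and we ask what these bets add up to. For weights of product form and arbitrary probabilities in $(0,1)$, we characterize all Nash equilibria and show that the bets almost cancel. With equal weights, aggregate wealth differs from the aggregate Merton wealth by less than the fraction $1/(n-1)$. This makes existence an arithmetic question. For one class of identical laggards with sufficient capital and one class of identical leaders, a Nash equilibrium exists if and only if the laggards' probabilities add up to an integer or to less than one. In contrast, along a convergent sequence of populations with equal weights and types in a compact set, all large games have an exact Nash equilibrium in pure strategies if two limiting bets have an irrational ratio. Here we assume a capital condition and that agents who start near their benchmark use only finitely many probability levels. For general product weights, deciding existence is NP-hard.
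\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Nash equilibrium; relative performance; value at risk; logarithmic utility; joint mixability; dependent rounding}

\section{Introduction}

An investor who starts behind her competitors cannot overtake them with certainty in a market without arbitrage. She can catch up with a high probability, if she accepts a large loss in the remaining scenarios. In other words, she adds a digital bet to her portfolio. When many investors do this, one would like to know what their bets add up to. Can the losses occur together, so that competition creates aggregate risk? We show that for logarithmic investors they have to be spread almost evenly over the scenarios. Since a single bet cannot be divided, this is not always possible, and the existence of a Nash equilibrium turns out to depend on the arithmetic of the bets.

We first review the work on which we build. Relative concerns are usually placed in the objective function, as in \citet{ET15} and \citet{LZ19}. \citet{BM14} find that two managers with convex incentives may have no equilibrium in pure strategies. \citet{BC80} connect logarithmic investment with the probability of beating an opponent. Utility maximization under a value-at-risk constraint is solved for a single agent by \citet{BS01}, and for an exogenous random benchmark by \citet{BST06}.

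\citet{BG25} make the benchmark endogenous. In their game, agent $i$ maximizes the expected utility of her terminal wealth $X_i$ subject to
\begin{equation}\label{eq:var}
\PP\Big(X_i\ge \sum_{j\ne i}\beta_{ij}X_j\Big)\ge\alpha_i .
\end{equation}
They solve the game for two agents. For $n$ agents with logarithmic utility and $\alpha_1+\ldots+\alpha_n\le1$, they show that the constraints are met on disjoint events (their Theorem~4.2). For larger probabilities they give a verification theorem: a common solution of $n$ coupled mixed-integer programs yields a Nash equilibrium (their Theorem~4.4). Whether there is such a solution, and what other equilibria look like, is left open. This second regime contains all the usual confidence levels, and we know of no other published work on it.

We allow arbitrary $\alpha_i\in(0,1)$ and weights of the product form $\beta_{ij}=u_iw_j$. This includes the plain average of the competitors and the average weighted by initial capital. Call an agent a \emph{laggard} if her initial capital is below her initial benchmark. Each laggard has a \emph{stake}, the size of her bet, which is given explicitly in \eqref{eq:stake}. Our results are the following.

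First, all Nash equilibria are characterized, and in each of them the bets cancel up to about one stake. For the plain average, aggregate wealth is within the fraction $1/(n-1)$ of its value without competition. Second, suppose that $m\ge2$ identical laggards with level $\alpha$ face identical leaders. Apart from an explicit capital condition, a Nash equilibrium exists exactly when $m\alpha<1$ or $m\alpha$ is an integer, and we list all equilibria. At the level $95\%$ the number of laggards thus has to be a multiple of $20$. Third, diversity removes this obstruction. With equal weights, two limiting stakes of irrational ratio give exact pure equilibria in all large populations, under a capital condition and a finiteness condition on the levels of borderline agents. Two merely different stakes do not suffice. Finally, for general product weights the existence problem is NP-hard.

Several ideas from other fields enter. If scenarios are read as machines and bets as jobs, our bound on aggregate wealth resembles the fact that equilibrium loads in selfish load balancing differ by at most one job. Those games always have pure equilibria \citep{F09}. The difference here is feedback: when an agent raises her wealth in a scenario, those who match their benchmark there follow her, which raises her own benchmark. Exact cancellation of the bets is joint mixability in the sense of \citet{WW16}, whose computational hardness is studied by \citet{H15}. Random sets with given inclusion probabilities and a nearly constant total are the subject of systematic and balanced sampling \citep{M49,DT04} and of dependent rounding \citep{G06}. For unequal items these methods leave an error of the size of one item, whereas we need a much smaller one. Generic existence of exact pure equilibria in large games with differentiable payoffs is due to \citet{CP21}. Their setting does not cover random variables as strategies or the constraint \eqref{eq:var}.

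Section~\ref{sec:market} introduces the market and the game. Section~\ref{sec:general} contains the characterization, the bound on aggregate wealth and the hardness result. Identical laggards are treated in Section~\ref{sec:identical} and large populations in Section~\ref{sec:large}. Section~\ref{sec:examples} gives examples, and three auxiliary results are proved in the appendix.

\section{Financial market}\label{sec:market}

We work with terminal wealths and use only the following properties of the market. The probability space $(\Omega,\mathcal F,\PP)$ has no atoms. There is a state price density $Z_T>0$ with $\EE|\ln Z_T|<\infty$, and every positive claim $X$ with $\EE[Z_TX]<\infty$ can be replicated at this price. The Black-Scholes market is an example. Relations between random variables hold almost surely, suprema and infima are essential, $\|H\|:=\sup|H|$ and $\osc H:=\sup H-\inf H$.

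There are $n\ge2$ agents. Agent $i$ has initial capital $x_i>0$, a level $\alpha_i\in(0,1)$ and a weight $\beta_i>0$. Given $X_j$, $j\neq i$, she solves
$$(P_n)\left\{\begin{array}{l}
\EE\ln(X_i)\to\max\\
\PP\big(X_i\ge\beta_i\sum_{j\ne i}X_j\big)\ge\alpha_i,\\
\EE[Z_TX_i]=x_i,\\
X_i>0\mbox{ is }\mathcal F\mbox{-measurable.}
\end{array}\right.$$
Throughout we assume that
\begin{equation}\label{eq:c}
\sum_{i=1}^n c_i\le1,\qquad\mbox{where } c_i:=\frac{\beta_i}{1+\beta_i}.
\end{equation}
This holds for \emph{equal weights}, by which we mean $\beta_i=\theta_i/(n-1)$ with $\theta_i\in(0,1]$. In that case $c_i\le1/n$.

\begin{definition}
A vector $(X_1,\ldots,X_n)$ is a \emph{Nash equilibrium} if each $X_i$ solves $(P_n)$ given the other components.
\end{definition}

\begin{remark}\label{rem:product}
\begin{itemize}
\item[a)] Let $\beta_{ij}=u_iw_j$ in \eqref{eq:var} with $u_i,w_j>0$, and let $\sum_{j\ne i}\beta_{ij}\le1$ as in \citet{BG25}. Replacing $X_i,x_i$ by $w_iX_i,w_ix_i$ gives $(P_n)$ with $\beta_i=u_iw_i$. Then $c_i\le w_i/\sum_jw_j$, so \eqref{eq:c} holds. Aggregate wealth then means $\sum_jw_jX_j$.
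\item[b)] The solution without the probability constraint is the \emph{Merton wealth} $x_i/Z_T$.
\end{itemize}
\end{remark}

We measure wealth in units of $1/Z_T$ and write
$$Y_i:=Z_TX_i,\qquad G:=\sum_{j=1}^nY_j,\qquad v:=\sum_{j=1}^nx_j=\EE G.$$
Agent $i$ then maximizes $\EE\ln Y_i$ subject to $\EE Y_i=x_i$ and $\PP(Y_i\ge c_iG)\ge\alpha_i$, because
\begin{equation}\label{eq:equiv}
Y_i-\beta_i(G-Y_i)=(1+\beta_i)(Y_i-c_iG).
\end{equation}
Define
\begin{equation}\label{eq:stake}
b_i:=c_iv,\qquad d_i:=\frac{(b_i-x_i)^+}{1-\alpha_i},\qquad \Lambda:=\max_j\frac{x_j}{c_j}.
\end{equation}
We call $d_i$ the \emph{stake} of agent $i$. She is a \emph{laggard} if $d_i>0$, that is, if $x_i<\beta_i\sum_{j\ne i}x_j$. Otherwise she is a \emph{leader}. The set of laggards is denoted by $\cL$. By \eqref{eq:c} we have $\Lambda\ge v$. So there is at least one leader, and $\sum_{j\in\cL}c_j<1$.

\section{General case}\label{sec:general}

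In this section there is no further restriction on the parameters.

\subsection{Form of the Nash equilibria}

A best response lifts wealth to the benchmark where the benchmark is lowest. Applied to all agents at once, this gives the following result.

\begin{theorem}[Characterization]\label{thm:char}
A vector $(X_1,\ldots,X_n)$ is a Nash equilibrium if and only if for every $i$ there are $\lambda_i>0$ and an event $A_i$ with $\PP(A_i)=\alpha_i$ such that
\begin{gather}
Y_i=\lambda_i+\1_{A_i}(c_iG-\lambda_i)^+,\qquad \EE Y_i=x_i,\label{eq:form}\\
\sup_{A_i}\,(G-Y_i)\le\inf_{A_i^c}\,(G-Y_i).\label{eq:lower}
\end{gather}
In this case the following holds.
\begin{itemize}
\item[a)] $G\le\Lambda$ and $Y_i\le c_i\Lambda$. If $x_i\ge c_i\sup G$, in particular if $x_i/c_i=\Lambda$, then $Y_i=x_i$.
\item[b)] Let $I(\omega):=\{i:\omega\in A_i\}$. Then $G=g(I)$ for a set function $g$ which is nondecreasing with respect to inclusion.
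\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:equiv}, the relations $Y_i=\max\{\lambda_i,\beta_i(G-Y_i)\}$ and $Y_i=\max\{\lambda_i,c_iG\}$ are equivalent. Hence Lemma~\ref{lem:best} with $B=\beta_i(G-Y_i)$ shows that $X_i$ is a best response if and only if \eqref{eq:form} and \eqref{eq:lower} hold for this $i$.

a) Let $\Lambda':=\max_j\lambda_j/c_j$ be attained at $j=k$, and let $E:=\{G>\Lambda'\}$. We have $Y_j=c_jG$ on $E\cap A_j$ and $Y_j<c_jG$ on $E\setminus A_j$. Summing over $j$ and using \eqref{eq:c} shows that $E\subset A_j$ for all $j$. On $E$ we thus get $G-Y_k=(1-c_k)G>(1-c_k)\Lambda'$. On $A_k^c\subset E^c$ we get $G-Y_k\le\Lambda'-\lambda_k=(1-c_k)\Lambda'$. So \eqref{eq:lower} forces $\PP(E)=0$. Since $\lambda_j\le\EE Y_j=x_j$, it follows that $G\le\Lambda'\le\Lambda$. The other claims follow from $Y_i\le\max\{x_i,c_iG\}$ and $\EE Y_i=x_i$.

b) By a) there is an agent $k$ with $Y_k=x_k$. On $\{I=J\}$, the value of $G$ is a fixed point of
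$$y\mapsto x_k+\sum_{j\ne k}\lambda_j+\sum_{j\in J\setminus\{k\}}(c_jy-\lambda_j)^+ .$$
This map has Lipschitz constant at most $1-c_k<1$ and is nondecreasing in $y$ and $J$. Hence its fixed point $g(J)$ is unique and nondecreasing in $J$.
\end{proof}

We say that agent $i$ is \emph{insured} on $A_i$. By part b), all $Y_i$ are functions of $I$. After removing a null set we may therefore assume that every value of $I$ has positive probability and that \eqref{eq:form} and \eqref{eq:lower} hold pointwise. If $G(\omega)>G(\omega')$, then part b) provides some $i\in I(\omega)\setminus I(\omega')$. For this $i$, \eqref{eq:lower} gives $G(\omega)-G(\omega')\le Y_i(\omega)-\lambda_i$, and hence
\begin{equation}\label{eq:compare}
0<G(\omega)-G(\omega')\le c_iG(\omega)-\lambda_i .
\end{equation}

\begin{remark}
\citet{BG25} restrict their search to equilibria in which $Z_TX_i$ takes finitely many values. Theorem~\ref{thm:char} shows that every equilibrium has this property, although the cells need not have equal probabilities. Only the law of $I$ matters. In a Black-Scholes market with nonzero risk premium, the $A_i$ can therefore be chosen as finite unions of sets $\{z<Z_T\le z'\}$, and the replicating strategies computed by these authors apply.
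\end{remark}

\subsection{Aggregate wealth}

Without competition, $G$ equals the constant $v$. So $\Delta:=\osc G$ measures the aggregate risk which competition adds.

\begin{theorem}[Aggregate wealth]\label{thm:agg}
Let $\beta^*:=\max_i\beta_i$.
\begin{itemize}
\item[a)] In every Nash equilibrium, $\Delta\le\max_i(1+\beta_i)d_i$ and $\Delta<\beta^*v$. In particular,
$$\Big|\sum_{j=1}^nX_j-\frac{v}{Z_T}\Big|<\beta^*\frac{v}{Z_T}.$$
\item[b)] In every Nash equilibrium, $\|Y_i-x_i-d_i(\1_{A_i}-\alpha_i)\|\le c_i\Delta$ for all $i$.
\item[c)] A Nash equilibrium with $\Delta=0$ exists if and only if $x_i>\alpha_ib_i$ for all $i$ and there are events with $\PP(A_i)=\alpha_i$ for which $\sum_id_i\1_{A_i}$ is constant. These equilibria are exactly the vectors $Y_i=x_i+d_i(\1_{A_i}-\alpha_i)$ formed with such events.
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $\Delta>0$. Applying \eqref{eq:compare} to a maximum and a minimum point of $G$ gives an $i$ with $\Delta\le c_i\max G-\lambda_i$. Since $\max G\le v+\Delta$ and $\lambda_i>0$, we get $\Delta<\beta_iv$. The same inequality can be written as $c_i\min G-\lambda_i\ge(1-c_i)\Delta$. Hence $Y_i=c_iG$ on $A_i$, and
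\begin{equation}\label{eq:gap}
b_i-x_i=\EE[c_iG-Y_i]=\EE\big[\1_{A_i^c}(c_iG-\lambda_i)\big]\ge(1-\alpha_i)(1-c_i)\Delta .
\end{equation}
This is $\Delta\le(1+\beta_i)d_i$. The last claim follows from $\|G-v\|\le\Delta$.

b) With the map $\Psi_i$ of Lemma~\ref{lem:psi}, condition \eqref{eq:form} reads $Y_i=\Psi_i(G-v)$. The lemma gives $\|\Psi_i(G-v)-\Psi_i(0)\|\le c_i\Delta$ and $\Psi_i(0)=x_i+d_i(\1_{A_i}-\alpha_i)$.

c) If $\Delta=0$, then $Y_i=\Psi_i(0)$, so $\sum_id_i\1_{A_i}$ is constant. Moreover $\lambda_i=x_i-\alpha_id_i$, which is positive if and only if $x_i>\alpha_ib_i$. Conversely, the stated vectors have $G=v$ and satisfy \eqref{eq:form} and \eqref{eq:lower}.
\end{proof}

\subsection{Complexity of the existence problem}

Theorem~\ref{thm:agg} leaves room for a small imbalance of the bets. We now show that one heavily weighted agent can amplify any imbalance so much that it is ruled out.

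\begin{theorem}[Hardness]\label{thm:np}
It is NP-hard to decide whether the game with given rational parameters $(x_i,\alpha_i,\beta_i)$ satisfying \eqref{eq:c} has a Nash equilibrium.
\end{theorem}

\begin{proof}
We reduce from \textsc{Partition}, which is NP-complete \citep{K72}: given positive integers $a_1,\ldots,a_m$ with sum $a$, decide whether a subfamily has sum $a/2$. Put $\varepsilon:=1/(200a(m+1)^2)$ and $v:=2a/\varepsilon$. We define agents $0,\ldots,m+1$ by $\beta_i=c_i/(1-c_i)$ and
$$\begin{array}{llll}
c_0=1-(m+1)\varepsilon,& x_0=c_0v,& \alpha_0=1/(1+\varepsilon),&\\
c_j=\varepsilon,& x_j=2a-a_j/2,& \alpha_j=1/2& (1\le j\le m),\\
c_{m+1}=\varepsilon,& x_{m+1}=5a/2,& \alpha_{m+1}=1/2.&
\end{array}$$
The capitals add up to $v$. The laggards are $1,\ldots,m$, with $b_j=2a$ and $d_j=a_j$.

Suppose that a subfamily has sum $a/2$. Insure its members on an event of probability $1/2$ and the other laggards on the complement. Theorem~\ref{thm:agg}~c) gives a Nash equilibrium.

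Conversely, take any Nash equilibrium. Here $\varepsilon\Lambda=5a/2$. By Theorem~\ref{thm:char}~a), $Y_{m+1}=x_{m+1}$ and
$$0<C:=G-Y_0\le K:=\tfrac52a(m+1).$$
For $\omega,\omega'\in A_0$ the index $i$ in \eqref{eq:compare} is not $0$. Hence $G$ varies by at most $\varepsilon\Lambda\le K$ on $A_0$, and $Y_0$ varies by at most $2K$ there. Also $\min_{A_0}Y_0\le x_0/\alpha_0\le x_0+K$, and $Y_0=\lambda_0\le x_0$ on $A_0^c$. Therefore $Y_0\le x_0+3K$ and $G\le v+4K$, which yields
$$\EE|G-v|=2\,\EE(G-v)^+\le8K.$$
On $A_0$ we have $\beta_0C\le Y_0$, and $\beta_0\EE C=x_0$. So $C-\EE C\le3K/\beta_0\le6K(m+1)\varepsilon$ on $A_0$. Since $\PP(A_0^c)\le\varepsilon$, we obtain
$$\EE|C-\EE C|=2\,\EE(C-\EE C)^+\le14K(m+1)\varepsilon .$$
For $1\le j\le m$ let
$$Y_j':=\lambda_j+\1_{A_j}(2a-\lambda_j),\qquad Y_j'':=x_j+a_j(\1_{A_j}-\tfrac12).$$
As $\lambda_j\le x_j<2a=\varepsilon v$, we have $|Y_j-Y_j'|\le\varepsilon|G-v|$. The difference $Y_j'-Y_j''$ vanishes on $A_j$ and is constant on $A_j^c$. Thus $\EE|Y_j'-Y_j''|=|\EE Y_j'-x_j|\le\EE|Y_j'-Y_j|$, and altogether $\EE|Y_j-Y_j''|\le16K\varepsilon$. Because $C-\EE C=\sum_{j=1}^m(Y_j-x_j)$, we conclude that
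$$\EE\Big|\sum_{j=1}^ma_j\1_{A_j}-\frac a2\Big|\le30K(m+1)\varepsilon=\frac38 .$$
The random variable on the left takes values in $\frac12\mathbb Z$. So it vanishes with positive probability, and some subfamily has sum $a/2$.
\end{proof}

\begin{remark}
By Remark~\ref{rem:product}~a), these instances are of the form \eqref{eq:var} with $\beta_{ij}=c_j/(1-c_i)$, so every benchmark is a weighted average with total weight one. We make no hardness claim for equal weights.
\end{remark}

\section{Identical laggards}\label{sec:identical}

Next we solve the game when all laggards are alike. The main step is a comparison of the scenarios with the largest and the smallest value of $G$. The strict inequality in part b) below comes from the feedback described in the introduction.

\begin{lemma}\label{lem:extreme}
Consider a Nash equilibrium with $\Delta>0$ in which $Y_i=x_i$ for all leaders and $c_j\Delta\le d_j$ for all laggards. Let $\omega_+$ and $\omega_-$ be a maximum and a minimum point of $G$. Put $I_\pm:=I(\omega_\pm)\cap\cL$ and $\Gamma:=\sum_{j\in I_+}d_j-\sum_{j\in I_-}d_j$.
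\begin{itemize}
\item[a)] $0<\Gamma\le\big(1-\sum_{j\in I_+\cap I_-}c_j\big)\Delta$.
\item[b)] If $|I_+|\ge2$, then $\Gamma<d_i$ for every $i\in I_+\setminus I_-$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H:=G-v$, $s_j:=\EE[H\,|\,A_j^c]$ and $\Pi_jH:=H\1_{A_j}+s_j\1_{A_j^c}$. By Lemma~\ref{lem:psi}~c),
\begin{equation}\label{eq:linY}
Y_j=x_j+d_j(\1_{A_j}-\alpha_j)+c_j\Pi_jH,\qquad j\in\cL .
\end{equation}
Summing over all agents gives
\begin{equation}\label{eq:linH}
H=\sum_{j\in\cL}d_j(\1_{A_j}-\alpha_j)+\sum_{j\in\cL}c_j\Pi_jH .
\end{equation}
With $\delta_j:=\Pi_jH(\omega_+)-\Pi_jH(\omega_-)$ we therefore have
\begin{equation}\label{eq:Gamma}
\Gamma=\Delta-\sum_{j\in\cL}c_j\delta_j,\qquad
\delta_j=\begin{cases}
\Delta,& j\in I_+\cap I_-,\\
\max H-s_j,& j\in I_+\setminus I_-,\\
s_j-\min H,& j\in I_-\setminus I_+,\\
0,&\mbox{otherwise.}
\end{cases}
\end{equation}
All $\delta_j$ lie in $[0,\Delta]$ and $\sum_{j\in\cL}c_j<1$. This proves a).

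If $j\in I_+\setminus I_-$, then $A_j^c$ contains the event $\{I=I(\omega_-)\}$, on which $H=\min H$. Hence $s_j<\max H$. Thus $\delta_j>0$ for all $j\in I_+$. Now let $i\in I_+\setminus I_-$. By \eqref{eq:lower} and \eqref{eq:linY},
$$\Delta\le Y_i(\omega_+)-Y_i(\omega_-)=d_i+c_i\delta_i .$$
Inserting this in \eqref{eq:Gamma} gives $\Gamma\le d_i-\sum_{j\in\cL\setminus\{i\}}c_j\delta_j$, and b) follows.
\end{proof}

Assume now that there are $m\ge2$ laggards, all with the same parameters $(x,\alpha,\beta)$. We drop the index from their $c,b,d$ and write $r:=v-mx$ for the capital of the leaders. We also assume that
\begin{equation}\label{eq:leaders}
x_i/c_i\ge\min\{\Lambda,\;v+(1+\beta)d\}\qquad\mbox{for every leader }i.
\end{equation}
This is automatic if the leaders have a common capital and a common weight, since then $x_i/c_i=\Lambda$ for each of them.

\begin{theorem}[Identical laggards]\label{thm:identical}
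Under these assumptions, all leaders hold their Merton wealth in every Nash equilibrium, and there are three cases.
\begin{itemize}
\item[a)] If $m\alpha<1$, a Nash equilibrium exists if and only if $x>\alpha\beta r$. The equilibria are then exactly given by
$$X_i=\frac{1}{Z_T}\Big(\beta\big(r+(m-1)\lambda\big)\1_{A_i}+\lambda\1_{A_i^c}\Big),\qquad
\lambda=\frac{x-\alpha\beta r}{1-\alpha+\alpha\beta(m-1)},$$
for $i\in\cL$, where the $A_i$ are disjoint events of probability $\alpha$.
\item[b)] If $m\alpha$ is an integer, a Nash equilibrium exists if and only if $x>\alpha b$. The equilibria are then exactly given by
$$X_i=\frac1{Z_T}\Big(b\,\1_{A_i}+\frac{x-\alpha b}{1-\alpha}\1_{A_i^c}\Big),\qquad i\in\cL,$$
where the $A_i$ are events of probability $\alpha$ with $\sum_{i\in\cL}\1_{A_i}=m\alpha$.
\item[c)] If $m\alpha>1$ is not an integer, there is no Nash equilibrium.
\end{itemize}
\end{theorem}

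\begin{proof}
Take a Nash equilibrium. Theorems~\ref{thm:char}~a) and \ref{thm:agg}~a) give
\begin{equation}\label{eq:maxG}
\max G\le\min\{\Lambda,\;v+(1+\beta)d\}.
\end{equation}
So $Y_i=x_i$ for all leaders by \eqref{eq:leaders}. From $2c\le mc<1$ we get $\beta<1$, and hence $c\Delta\le\beta d<d$.

If $\Delta=0$, then $\sum_{i\in\cL}\1_{A_i}$ is constant by Theorem~\ref{thm:agg}~c). Thus $m\alpha$ is an integer, $x>\alpha b$, and the equilibrium is as in b).

Let $\Delta>0$. In Lemma~\ref{lem:extreme} we have $\Gamma=d(|I_+|-|I_-|)$. Part a) of the lemma gives $|I_+|>|I_-|$, so $\Gamma\ge d$. Part b) then forces $|I_+|=1$, and so $I_-=\emptyset$. Consequently, for each laggard $i$, the variable $G-Y_i$ attains its lower bound $r+\sum_{j\in\cL\setminus\{i\}}\lambda_j$ at the point $\omega_-\in A_i^c$. By \eqref{eq:lower} it equals this bound on all of $A_i$. This means that $Y_j=\lambda_j$ on $A_i$ for every other laggard $j$. On the other hand, \eqref{eq:linY} gives $Y_j-\lambda_j\ge d-c\Delta>0$ on $A_j$. So the events $A_i$, $i\in\cL$, are disjoint. They miss $\{I=I(\omega_-)\}$, hence $m\alpha<1$. The budget equations now read
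$$\alpha\beta\Big(r+\sum_{j\in\cL}\lambda_j\Big)+(1-\alpha-\alpha\beta)\lambda_i=x,\qquad i\in\cL .$$
Since $\alpha<1/2$ and $\beta<1$, the factor $1-\alpha-\alpha\beta$ is positive. Thus all $\lambda_i$ are equal to the number $\lambda$ in a), and $\lambda>0$ means $x>\alpha\beta r$. This proves c) and the necessity in a) and b).

Sufficiency in b) follows from Theorem~\ref{thm:agg}~c). Suitable events are obtained by systematic sampling \citep{M49}: $m$ consecutive half-open arcs of length $\alpha$ cover each point of a circle of length one exactly $m\alpha$ times.

For sufficiency in a), let $\lambda>0$ and $w:=\beta(r+(m-1)\lambda)$, so that $\alpha w+(1-\alpha)\lambda=x$. If $w\le\lambda$, then $w\le x\le\lambda$ and thus $x\ge\beta(r+(m-1)x)$, which is false for a laggard. So $w>\lambda$. The benchmark $\beta(G-Y_i)$ of laggard $i$ equals $w$ on $A_i$ and is at least $w$ elsewhere. She therefore plays a best response by Lemma~\ref{lem:best}. For the leaders it suffices to check \eqref{eq:maxG}, since their Merton wealth is then feasible. We have $w=c\max G$. Hence
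$$\max G\le r+mw\le(1-mc)\Lambda+mc\max G,$$
which gives $\max G\le\Lambda$. Finally $\Delta=w-\lambda=c\max G-\lambda$, so the computation \eqref{eq:gap} applies and gives $\Delta\le(1+\beta)d$.
\end{proof}

\begin{remark}
\begin{itemize}
\item[a)] The equilibria in a) are those of \citet[Theorem~4.2]{BG25}. Parts b) and c) show that beyond this regime equilibria survive only at isolated levels. In case c) there is no equilibrium, however small the initial deficit $b-x$ is.
\item[b)] Let all $\beta_i$ be equal and the leaders identical. If $\alpha\to0$ and $x=2\alpha\beta r$ in case a), then $\Delta/v\to\beta$. So the constant $\beta^*$ in Theorem~\ref{thm:agg}~a) is optimal.
\item[c)] Non-existence persists under small changes of all parameters, with $n$ fixed. Otherwise there would be games with equilibria which converge to a game in case c). Each equilibrium is described by the bounded numbers $\lambda_i$, $\PP(I=J)$ and the values of $G$ on the events $\{I=J\}$. A limit point satisfies \eqref{eq:form} and \eqref{eq:lower} with $\lambda_i\ge0$. This is impossible, because the derivation of c) from these two conditions does not use $\lambda_i\neq0$.
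\end{itemize}
\end{remark}

\section{Large populations}\label{sec:large}

By Theorem~\ref{thm:identical}, a large number of agents does not by itself produce an equilibrium. We now show that it does when the laggards are diverse.

Let $n\to\infty$, possibly along a subsequence. In the $n$-th game, agent $i$ has a type $\tau_i=(x_i,\theta_i,\alpha_i)$ and the weight $\beta_i=\theta_i/(n-1)$. The types may depend on $n$. They lie in a fixed compact set $\cT\subset(0,\infty)\times(0,1]\times(0,1)$, and their empirical distribution converges weakly to some $\mu$. Put
$$\bar x:=\int x\,d\mu,\qquad d(\tau):=\frac{(\theta\bar x-x)^+}{1-\alpha}\quad\mbox{for }\tau=(x,\theta,\alpha).$$
Then $b_i-\theta_i\bar x\to0$ and $d_i-d(\tau_i)\to0$ uniformly in $i$. We make three assumptions.
\begin{itemize}
\item[(A1)] $x>\alpha\theta\bar x$ for all types in $\cT$.
\item[(A2)] The support of $\mu$ contains types $\tau',\tau''$ such that $d(\tau')$ and $d(\tau'')$ are positive and have an irrational ratio.
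\item[(A3)] For some $\delta_0>0$, only finitely many levels $\alpha$ occur among the types in $\cT$ with $|x-\theta\bar x|\le\delta_0$.
\end{itemize}

\begin{theorem}[Large populations]\label{thm:large}
Assume \textup{(A1)--(A3)} and let $\varepsilon>0$. For all sufficiently large $n$, the $n$-th game has a Nash equilibrium with $\Delta\le\varepsilon$.
\end{theorem}

The idea is that an agent whose stake exceeds $\Delta$ accepts any insured event. An agent with a tiny stake insists on the scenarios where $G$ is lowest, and we cannot expect to make $G$ exactly constant. We therefore aim at a low staircase, place the small stakes on its lower steps, and use the large stakes to keep $G$ close to it.

\begin{proof}
All statements are meant for large $n$, and the constants do not depend on $n$.

\emph{Step 1: Constants.} Choose $\eta>0$ with $\alpha\in[2\eta,1-2\eta]$ on $\cT$, and let $\delta_1:=\frac12\min\{d(\tau'),d(\tau'')\}$. Every neighbourhood of $\tau'$ or $\tau''$ contains the types of a fraction of the agents which is bounded away from zero. So there is $\kappa>0$ with $\sum_{i:\,d_i\ge\delta_1}d_i\ge\kappa n$. Put
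$$\delta:=\min\{1,\;\varepsilon,\;\delta_1,\;\delta_0/2,\;\kappa\eta/2\}.$$
Since $c_i\le\theta_i/(n-1)$, the portmanteau theorem gives
$$\limsup_{n\to\infty}\sum_{i:\,x_i<b_i+c_i}c_i\le\inf_{\gamma>0}\int\theta\,\1\{x\le\theta\bar x+\gamma\}\,d\mu=\int\theta\,\1\{x\le\theta\bar x\}\,d\mu .$$
If the last integral were $1$, then $\theta=1$ and $x=\bar x$ would hold $\mu$-almost surely, contrary to (A2). Hence the sum on the left is at most some $\rho<1$.

We split the agents into
$$N_1:=\{i:d_i\ge\delta\},\qquad N_3:=\{i:x_i>\theta_i\bar x+\delta_0\},$$
and the set $N_2$ of all others. Agents in $N_3$ satisfy $x_i\ge b_i+c_i$. Agents in $N_2$ satisfy $b_i-x_i<\delta_0/2$, and hence $|x_i-\theta_i\bar x|\le\delta_0$. By (A3) their levels belong to a fixed set $\{a_1<\ldots<a_\ell\}\subset(0,1)$, which we may take to be nonempty.

\emph{Step 2: The staircase.} Let $U$ be uniformly distributed on $(0,1)$, and put
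$$\sigma:=\frac{\delta}{\ell+1},\qquad f:=\sigma\sum_{k=1}^{\ell}\big(\1\{U>a_k\}-(1-a_k)\big).$$
Let $\mathcal B$ be the set of all $H\in L^\infty$ with $\EE H=0$ and $\|H-f\|\le\sigma/2$. Every $H\in\mathcal B$ satisfies
\begin{equation}\label{eq:stair}
\|H\|\le\osc H\le\delta\le1,\qquad \sup_{\{U\le a_k\}}H\le\inf_{\{U>a_k\}}H\quad(k=1,\ldots,\ell).
\end{equation}
The events $\{U\le a_k\}$ cut $\Omega$ into $\ell+1$ \emph{blocks}. Let $\mathcal V$ be the finite-dimensional space of centred random variables which are constant on each block.

For $i\notin N_1$ set $A_i:=\{U\le\alpha_i\}$, and let $\Psi_i$ be the map of Lemma~\ref{lem:psi}. Put $R:=\sum_{i\notin N_1}(\Psi_i(f)-x_i)$. By that lemma, the terms with $i\in N_3$ vanish, and those with $i\in N_2$ lie in $\mathcal V$ and have norm at most $d_i+c_i$. Thus $R\in\mathcal V$ and $\|R\|\le n\delta+1$.

\emph{Step 3: Balancing the conditional means.} Agent $i\in N_1$ will be insured with conditional probability $\alpha_i+h$ given the block, where $h\in\mathcal V$ and $\|h\|\le\eta$. For such $h$ define
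$$s_i(h):=\frac{\EE[(1-\alpha_i-h)f]}{1-\alpha_i},\qquad q_i(h):=(\alpha_i+h)f+(1-\alpha_i-h)s_i(h).$$
The number $s_i(h)$ is a convex combination of values of $f$. Hence $\|q_i(h)\|\le1$. Also $\EE q_i(h)=\EE f=0$, so $q_i(h)\in\mathcal V$. The continuous map
$$h\mapsto\Big(\sum_{i\in N_1}d_i\Big)^{-1}\Big(f-R-\sum_{i\in N_1}c_iq_i(h)\Big)$$
takes values in $\mathcal V$ of norm at most $(n\delta+3)/(\kappa n)\le\eta$. By Brouwer's theorem it has a fixed point $h$, that is,
\begin{equation}\label{eq:balance}
R+\sum_{i\in N_1}\big(d_ih+c_iq_i(h)\big)=f .
\end{equation}

\emph{Step 4: Rounding.} For $i\in N_1$ put
$$p_i:=\alpha_i+h\in[\eta,1-\eta],\qquad e_i:=d_i+c_i\big(f-s_i(h)\big).$$
Both are constant on each block. Since $|e_i-d_i|\le\delta/n$, the $e_i$ lie in a fixed interval $(0,K]$, and $e_i-d(\tau_i)\to0$ uniformly. So the number of $e_i$ in any given neighbourhood of $d(\tau')$ or of $d(\tau'')$ tends to infinity. We apply Lemma~\ref{lem:round} on each block, with $\zeta:=(1-\rho)\sigma/2$. As the blocks have no atoms, we obtain events $A_i$, $i\in N_1$, with conditional probabilities $p_i$ and
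\begin{equation}\label{eq:rounded}
\Big\|\sum_{i\in N_1}e_i(\1_{A_i}-p_i)\Big\|\le(1-\rho)\frac{\sigma}{2}.
\end{equation}
These events satisfy $\PP(A_i)=\alpha_i$ and $\EE[f\,|\,A_i^c]=s_i(h)$. Since $\osc f\le\delta\le d_i$, Lemma~\ref{lem:psi}~c) gives
\begin{align}
\Psi_i(f)-x_i&=d_i(\1_{A_i}-\alpha_i)+c_i\big(f\1_{A_i}+s_i(h)\1_{A_i^c}\big)\notag\\
&=e_i(\1_{A_i}-p_i)+d_ih+c_iq_i(h),\qquad i\in N_1.\label{eq:split}
\end{align}

\emph{Step 5: The fixed point.} All events are now chosen. Define
$$F(H):=\sum_{i=1}^n\big(\Psi_i(H)-x_i\big),\qquad H\in\mathcal B.$$
Then $\EE F(H)=0$, and \eqref{eq:balance}--\eqref{eq:split} give $\|F(f)-f\|\le(1-\rho)\sigma/2$. By Lemma~\ref{lem:psi}~b), the terms with $x_i\ge b_i+c_i$ vanish on $\mathcal B$. By part a) of that lemma and Step~1, $F$ therefore has Lipschitz constant $\rho$. It follows that $F$ maps $\mathcal B$ into itself, and Banach's theorem gives $H\in\mathcal B$ with $F(H)=H$.

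\emph{Step 6: Verification.} Let $Y_i:=\Psi_i(H)$. Then $G=v+H$, so $\Delta\le\delta\le\varepsilon$ and \eqref{eq:form} holds. By Lemma~\ref{lem:psi}, $\lambda_i\ge x_i-\alpha_id_i-c_i$. This is positive, because
$$x-\alpha d(\tau)=\min\Big\{x,\frac{x-\alpha\theta\bar x}{1-\alpha}\Big\}$$
has a positive minimum on $\cT$ by (A1).

An agent in $N_3$ has $Y_i=x_i\ge c_iG$. Her Merton wealth is thus feasible and hence optimal. For $i\in N_2$, \eqref{eq:lower} follows from the second part of \eqref{eq:stair}, since $Y_i\ge\lambda_i$ with equality on $A_i^c$. For $i\in N_1$, $\omega\in A_i$ and $\omega'\in A_i^c$, Lemma~\ref{lem:psi}~c) gives
\begin{align*}
(G-Y_i)(\omega)-(G-Y_i)(\omega')&=(1-c_i)H(\omega)+c_i\EE[H\,|\,A_i^c]-H(\omega')-d_i\\
&\le\osc H-\delta\le0 .
\end{align*}
So \eqref{eq:lower} holds here as well, and every agent plays a best response.
\end{proof}

\begin{remark}
\begin{itemize}
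\item[a)] Assumption (A3) holds if only finitely many confidence levels are in use. It also holds if no type in $\cT$ satisfies $x=\theta\bar x$. Assumption (A2) holds whenever $d$ takes uncountably many values on the support of $\mu$. For instance, let $\alpha$ and $\theta$ be common to all agents, and draw the capitals independently from a density with mean $\bar x$, compact support in $(\alpha\theta\bar x,\infty)$ and positive mass below $\theta\bar x$. Then, almost surely, all but finitely many of the games have a Nash equilibrium.
\item[b)] By Theorem~\ref{thm:agg}, $\Delta$ is bounded in $n$ over \emph{all} equilibria, and each $Y_i$ is within $O(1/n)$ of $x_i+d_i(\1_{A_i}-\alpha_i)$. Thus the law of $Z_TX_i$ is asymptotically the same in all of them.
\item[c)] Part b) does not use (A1)--(A3), and it shows that (A1) is almost necessary. If some type in the support of $\mu$ has $x<\alpha\theta\bar x$, then some $Y_i$ would take a negative value for large $n$, so there is no equilibrium.
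\end{itemize}
\end{remark}

\section{Numerical examples}\label{sec:examples}

In all examples, each agent has to reach the plain average of her competitors with probability $\alpha=0.95$, and the average initial capital is $100$. Thus $\beta_i=1/(n-1)$, $c_i=1/n$ and $b_i=100$.

\subsection{One class of laggards}

Let $m\ge2$ agents have capital $99$, and let $m$ agents have capital $101$. The stake of a laggard is $20$. By Theorem~\ref{thm:identical}, a Nash equilibrium exists if and only if $m$ is a multiple of $20$. In every scenario, exactly $m/20$ laggards then end with $80/Z_T$ and the other laggards with $100/Z_T$. So there are equilibria for $m=1000$, but none for $m=999$ or $m=1001$.

\subsection{Two classes with commensurable stakes}

Let $n=20k$ with $k\ge2$. There are $9k$ agents with capital $99$, another $9k$ with capital $98$, and $2k$ with capital $113.5$. The two stakes are $20$ and $40$, and all stakes add up to $540k$. We claim that a Nash equilibrium exists if and only if $k$ is a multiple of $20$.

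Take an equilibrium. The leaders hold their Merton wealth by Theorem~\ref{thm:char}~a), and $\Delta\le40n/(n-1)<42$ by Theorem~\ref{thm:agg}~a). Suppose that $\Delta>0$. Then Lemma~\ref{lem:extreme} applies. Since $\sum_{j\in\cL}c_j=0.9$, equation \eqref{eq:linH} gives
$$\Big\|\sum_{j\in\cL}d_j(\1_{A_j}-\alpha)\Big\|\le1.9\,\Delta<80 .$$
In each scenario the stakes of the uninsured laggards thus add up to at most $27k+80$, so there are at most $1.35k+4$ of them. Hence $|I_+\cap I_-|\ge15.3k-8\ge0.565\,n$. Lemma~\ref{lem:extreme}~a) now gives $0<\Gamma\le0.435\cdot42<20$. This is impossible, because $\Gamma$ is a multiple of $20$.

Therefore $\Delta=0$, and $\sum_jd_j\1_{A_j}$ equals its mean $513k$. This has to be a multiple of $20$, and so $20$ divides $k$. Conversely, in that case $9k\alpha$ is an integer. Systematic sampling within each class and Theorem~\ref{thm:agg}~c) then give an equilibrium.

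\subsection{Two classes with incommensurable stakes}

In the last example, replace the capital $98$ by $98+\gamma$ and $113.5$ by $113.5-4.5\gamma$, where $\gamma\in(0,1)$ is irrational. The stakes become $20$ and $40-20\gamma$. By Theorem~\ref{thm:large} there is now an equilibrium for every sufficiently large $k$, however small $\gamma$ is. Both populations satisfy (A1) and (A3). Hence (A2) cannot be weakened to the requirement that two stakes are different.

\section{Conclusion}

For logarithmic investors whose benchmark weights have product form, the bets made in a Nash equilibrium cancel up to about one stake. With many equally weighted agents, competition therefore creates large individual risks but almost no aggregate risk. The same fact governs existence. Identical laggards have to win in a constant number or on disjoint events, which is impossible for most of the usual confidence levels. Large populations satisfying (A1)--(A3) can always balance their bets well enough, and for general product weights the question is NP-hard. We have not determined which populations with commensurable stakes have equilibria for all large $n$, and we have not treated weights $\beta_{ij}$ without product form.

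\section{Appendix}

\subsection{The best response}

The form of the solution below is due to \citet{BG25}, and the Lagrangian argument follows \citet{BS01}. We include a proof because we need \emph{all} solutions, for benchmarks whose law has atoms.

Let $B\ge0$ be integrable, $x>0$ and $\alpha\in(0,1)$. Call $A$ a \emph{lower event} if $\PP(A)=\alpha$ and $\sup_AB\le\inf_{A^c}B$.

\begin{lemma}\label{lem:best}
A random variable $Y$ maximizes $\EE\ln Y$ subject to $Y>0$, $\EE Y=x$ and $\PP(Y\ge B)\ge\alpha$ if and only if $\EE Y=x$ and
$$Y=\lambda+\1_A(B-\lambda)^+$$
for some $\lambda>0$ and some lower event $A$.
\end{lemma}

\begin{proof}
Let $Y^*$ be of this form with $\EE Y^*=x$. It is feasible. Put
$$\phi(y):=\frac y\lambda-1-\ln\frac y\lambda,\qquad q:=\max\Big\{\lambda,\sup_AB\Big\},$$
and $L(y):=\phi(q)\1\{y\ge B\}-\phi(y)$. The function $\phi\ge0$ vanishes only at $\lambda$ and is strictly increasing on $[\lambda,\infty)$. So the set of maximizers of $L$ over $y>0$ is
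$$\{\lambda\}\ \mbox{ if }B\le\lambda\mbox{ or }B>q,\qquad \{B\}\ \mbox{ if }\lambda<B<q,\qquad \{\lambda,B\}\ \mbox{ if }\lambda<B=q .$$
Thus $Y^*$ maximizes $L$ pointwise. If $q>\lambda$, we also have $\{Y^*\ge B\}=A$. For every feasible $Y$ it follows that
\begin{equation}\label{eq:lagrange}
\EE\ln Y^*-\EE\ln Y=\EE[L(Y^*)-L(Y)]+\phi(q)\big(\PP(Y\ge B)-\alpha\big)\ge0 .
\end{equation}
Hence $Y^*$ is optimal.

Conversely, let $Y$ be optimal. Since $\Omega$ has no atoms, a lower event $A$ exists. It minimizes $\EE[B\1_A]$ among all events of probability $\alpha$. As $Y$ is feasible and positive, $\EE[B\1_A]<x$. By continuity there is $\lambda>0$ such that $Y^*:=\lambda+\1_A(B-\lambda)^+$ has mean $x$. Both terms on the right of \eqref{eq:lagrange} must now vanish, so $Y$ maximizes $L$ pointwise. If $q=\lambda$, this gives $Y=\lambda=Y^*$. If $q>\lambda$, then $A':=\{Y\ge B\}$ has probability $\alpha$ and $\{B<q\}\subset A'\subset\{B\le q\}$. So $A'$ is a lower event, and $Y=\lambda+\1_{A'}(B-\lambda)^+$.
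\end{proof}

\subsection{Wealth as a function of the aggregate}

Fix an agent $i$ and an event $A_i$ with $\PP(A_i)=\alpha_i$. In this subsection $H$ and $H'$ are bounded random variables with mean zero.

\begin{lemma}\label{lem:psi}
There is a unique $\lambda_i(H)\in\R$ for which
$$\Psi_i(H):=\lambda_i(H)+\1_{A_i}\big(b_i+c_iH-\lambda_i(H)\big)^+$$
has mean $x_i$. Moreover, the following holds.
\begin{itemize}
\item[a)] Both $|\lambda_i(H)-\lambda_i(H')|$ and $\|\Psi_i(H)-\Psi_i(H')\|$ are at most $c_i\|H-H'\|$.
\item[b)] If $x_i\ge b_i+c_i\|H\|$, then $\Psi_i(H)=x_i$.
\item[c)] If $i\in\cL$ and $c_i\osc H\le d_i$, then
$$\Psi_i(H)=x_i+d_i(\1_{A_i}-\alpha_i)+c_i\big(H\1_{A_i}+\EE[H\,|\,A_i^c]\1_{A_i^c}\big).$$
\end{itemize}
In particular, $\Psi_i(0)=x_i+d_i(\1_{A_i}-\alpha_i)$ and $\lambda_i(0)=x_i-\alpha_id_i$.
\end{lemma}

\begin{proof}
Let $u:=b_i+c_iH$. Since $\EE u=b_i$, the equation for $\lambda=\lambda_i(H)$ can be written as
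\begin{equation}\label{eq:lambda}
\EE\big[\1_{A_i}(\lambda-u)^++\1_{A_i^c}(\lambda-u)\big]=x_i-b_i .
\end{equation}
The left-hand side is a strictly increasing bijection of $\R$ in $\lambda$, so there is exactly one solution.

a) Define $u',\lambda'$ in the same way from $H'$. If $\lambda>\lambda'+\|u-u'\|$, then $\lambda-u>\lambda'-u'$, and \eqref{eq:lambda} cannot hold for both pairs. By symmetry, $|\lambda-\lambda'|\le\|u-u'\|$. The bound for $\Psi_i$ follows, as $\Psi_i(H)$ equals $\max\{\lambda,u\}$ on $A_i$ and $\lambda$ on $A_i^c$.

b) Here $u\le x_i$, so $\lambda=x_i$ solves \eqref{eq:lambda}.

c) Let $\lambda:=b_i-d_i+c_i\EE[H\,|\,A_i^c]$. Then $\lambda\le u$, and the left-hand side of \eqref{eq:lambda} equals $-(1-\alpha_i)d_i=x_i-b_i$. Hence $\Psi_i(H)=u\1_{A_i}+\lambda\1_{A_i^c}$, which is the stated formula.
\end{proof}

\subsection{Rounding with a small error}

The last lemma rounds a vector of probabilities without bias, while a weighted sum is preserved up to an error which may be far smaller than any single weight.

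\begin{lemma}\label{lem:round}
Let $e',e''>0$ have an irrational ratio, and let $K,\zeta>0$ and $\eta\in(0,1/2]$. There are $M\in\N$ and $\gamma>0$ with the following property. Let $e\in(0,K]^N$ have at least $M$ coordinates within $\gamma$ of $e'$ and at least $M$ coordinates within $\gamma$ of $e''$. Then for every $p\in[\eta,1-\eta]^N$ there is a random vector $\xi$ with values in $\{0,1\}^N$ such that
$$\EE\xi=p\qquad\mbox{and}\qquad|e\cdot(\xi-p)|\le\zeta .$$
\end{lemma}

\begin{proof}
\emph{Pools.} By irrationality there are positive integers $k',k''$ with $0<t:=k'e'-k''e''\le\zeta/2$. Choose
$$0<\gamma<\frac12\min\Big\{\frac{t}{k'+k''},\;|e'-e''|,\;e'\Big\}.$$
We call $e_i$ the weight of the index $i$. An index is of the first kind if $|e_i-e'|\le\gamma$ and of the second kind if $|e_i-e''|\le\gamma$. Exchanging $k''$ indices of the second kind for $k'$ indices of the first kind raises the total weight of a set by an amount in $[t/2,\zeta]$.

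Let $q:=\lceil2K/t\rceil$ and $\ell:=q(k'+k'')$. A \emph{pool} consists of $qk'$ indices of the first kind and $qk''$ indices of the second kind. Let $w$ be the total weight of the latter. Starting from them and making $q$ exchanges, we reach a weight of at least $w+K$ in steps of at most $\zeta$. Hence $[w,w+K]\subset[0,\ell K]$, and
\begin{itemize}
\item[$(*)$] for each $y\in[w,w+K]$, the pool has a subset with weight in $[y-\zeta,y]$ and a subset with weight in $[y,y+\zeta]$.
\end{itemize}
Put $C:=(\ell+1)K$. Since $\sum_ie_i\ge Me'/2$, we can choose $M$ so large that there are at least $2/\eta$ disjoint pools and
\begin{equation}\label{eq:enough}
\eta\sum_{i=1}^Ne_i-C\ge\frac{2C}{\eta}.
\end{equation}

\emph{Separation.} We have to show that $p$ lies in the convex hull of
$$S:=\{\xi\in\{0,1\}^N:|e\cdot(\xi-p)|\le\zeta\}.$$
By the separation theorem it suffices to find, for each $u\in\R^N$, some $\xi\in S$ with $u\cdot(\xi-p)\ge0$.

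Order the indices by decreasing $u_i/e_i$. Let $\xi^0$ be the indicator vector of the shortest initial segment of weight at least $e\cdot p$. Let $s$ be the ratio $u_i/e_i$ of its last index, and put $z:=u-se$. Then $z_i\ge0$ if $\xi^0_i=1$, and $z_i\le0$ if $\xi_i^0=0$. With $|z|_1:=\sum_i|z_i|$ we get
\begin{equation}\label{eq:greedy}
0\le e\cdot(\xi^0-p)\le K,\qquad z\cdot(\xi^0-p)\ge\eta|z|_1 .
\end{equation}
Among the disjoint pools choose one, say $P$, with $\sum_{i\in P}|z_i|\le\eta|z|_1/2$. Let $w$ belong to this pool.

We first modify $\xi^0$ outside $P$. Let $y(\xi):=e\cdot p-\sum_{i\notin P}e_i\xi_i$. By \eqref{eq:greedy}, $y(\xi^0)\in[-K,\ell K]$. If $y(\xi^0)<w$, we switch ones outside $P$ to zero. If $y(\xi^0)>w+K$, we switch zeros outside $P$ to one. We proceed in increasing order of $|z_i|/e_i$ and stop as soon as $y\in[w,w+K]$. No step jumps over this interval, because $e_i\le K$.

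In either case the indices available for switching have total weight at least $\eta\sum_ie_i-C$, by \eqref{eq:greedy} and $p\in[\eta,1-\eta]^N$. This is at least $2C/\eta$ by \eqref{eq:enough}. The value $y$ stays in $[-K,\ell K]$, so the procedure stops after switching a weight of at most $C$. This is at most the fraction $\eta/2$ of the available weight. By the chosen order, the sum of $|z_i|$ over the switched indices is at most $\eta|z|_1/2$.

Finally we use $(*)$ to choose the coordinates in $P$ such that
$$e\cdot(\xi-p)=\sum_{i\in P}e_i\xi_i-y(\xi)$$
lies in $[0,\zeta]$ if $s\ge0$, and in $[-\zeta,0]$ if $s<0$. Then $\xi\in S$, and
$$u\cdot(\xi-p)\ge z\cdot(\xi-p)\ge z\cdot(\xi^0-p)-\sum_{i:\,\xi_i\ne\xi_i^0}|z_i|\ge\Big(\eta-\frac\eta2-\frac\eta2\Big)|z|_1=0 ,$$
as required.
\end{proof}

\end{document}
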